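# Radial Kernel Support Vector Regression with Hard Shape Constraints on a Box: Approximation Schemes in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Support Vector Regression (SVR) with a radial kernel when the estimator must satisfy a shape constraint at every point of a box of $\mathbb R^p$ containing the data. The known approach with an accuracy guarantee covers the box by a net, whose size is exponential in $p$. We show that this cost can be avoided.

For non-negativity or two-sided bounds, and a class of kernels containing the Gaussian and Laplace kernels, we compute an exactly feasible estimator with normalized objective error $\delta$ using $2^{O(1/\delta)}$ times polynomially many real operations. The constant in the exponent is absolute, and the bandwidth enters only through a logarithm. For smooth kernels and a bounded ratio of diameter to bandwidth, we obtain $2^{O(1/\delta)}$ for linear inequalities on the gradient and for convexity under a Slater condition, and $2^{O(1/\delta^2)}$ for monotonicity in all variables.

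Under the Exponential Time Hypothesis, the exponent $1/\delta$ cannot be lowered to $1/\delta^{1-c}$ for non-negativity or for monotonicity in one variable, even with the Gaussian kernel.

## 1. Introduction

Support Vector Regression (SVR) fits a function by balancing its Hilbert norm against the errors that leave a tube around the data [19]. Much of its success comes from the kernel trick: the estimator can be non-linear, while the number $p$ of variables only affects the cost of evaluating the kernel. This paper asks how much of that property survives when prior knowledge is imposed through constraints.

**From linear to non-linear constraints.** Klopfenstein and Vaiter [13] added polyhedral constraints on the coefficient vector $\beta$ of the linear $\nu$-SVR. They ask whether this can be extended to non-linear estimation, and they point to cross terms in the dual that obstruct the kernel trick.

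For a non-linear function $f$, the role of $\beta$ is played by the gradient. The prior $\beta\ge0$ becomes monotonicity, and $A\beta\le b$ becomes $A\nabla f(x)\le b$. The cross terms are then derivatives of the kernel [21], but a more serious difficulty appears. There is now a constraint for every $x$, and finding a violated one is a non-convex problem in dimension $p$.

**Incorporating shape priors.** One can impose the prior at finitely many points [14], which guarantees nothing elsewhere. One can also change the model so that the prior holds by construction [16]. For polynomials, Curmei and Hall [8] give sum-of-squares approximations and show that exact shape-constrained regression is NP-hard from degree three on.

The closest work is that of Aubin-Frankowski and Szabó [4, 5]. They enforce hard constraints in kernel machines, with error bounds, by placing a tightened constraint at each point of a net of the domain. At a fixed small accuracy this net has size exponential in $p$.

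**Optimizing kernel sums.** Testing non-negativity amounts to minimizing a kernel expansion. Lee, Li, Musco, Phillips and Tai [15] approximate the mode of a Gaussian density estimate to relative error $\eta$, in time exponential in $\eta^{-2}$ times logarithmic factors. Their problem has positive weights and no domain. Ours has signed weights, derivatives of the kernel, and a box, which is not preserved by random projections.

**Contributions.** Let $C$ and $\nu$ be the hyperparameters of the SVR. A *$\delta$-solution* is an estimator that satisfies the constraint on the whole box and has objective value within $\delta(C\nu)^2$ of the optimum. For kernels that are scale mixtures of Gaussians, we give deterministic algorithms with the following costs.

| Constraint on the box | Assumptions | Cost, up to a polynomial factor |
|---|---|---|
| Non-negativity or two-sided bounds (Theorem 4.1) | Lipschitz kernel, any bandwidth | $2^{O(1/\delta)}$ |
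| $A\nabla f\le b$, convexity (Theorem 4.2) | Fixed smooth kernel, bounded diameter, Slater condition | $2^{O(1/\delta)}$ |
| Monotonicity in any set of variables (Theorem 4.3) | Fixed smooth kernel, bounded diameter | $2^{O(1/\delta^2)}$ |

To our knowledge, these are the first algorithms for these problems whose cost is polynomial in $p$ at fixed accuracy. We also prove that the power of $\delta$ in the first two rows is optimal under the Exponential Time Hypothesis (ETH), already for non-negativity and for a single inequality on the gradient (Theorem 4.4).

**Outline.** Section 2 states the problem and Section 3 presents the algorithm. Section 4 applies it to three regression settings and gives the lower bound. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the norm of a Hilbert space. The box $\mathcal X\subset\mathbb R^p$ is closed, has side lengths $D_j>0$ and has diameter at most $D$. It contains the inputs $x_1,\dots,x_n$. The responses form $y\in\mathbb R^n$, and $f(X)=(f(x_i))_i$. A scalar added to a vector is added to each coordinate. The symbol $\partial_w$ denotes the derivative in direction $w$, and $\partial_j=\partial_{e_j}$.

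Upper bounds count operations on real numbers. Evaluating the kernel or one of its derivatives, diagonalizing a symmetric matrix and solving a linear program are each charged polynomial cost. The lower bound concerns Turing machines with rational input.

## 2. Constrained kernel Support Vector Regression

### 2.1. Previous work: linear SVR with linear constraints

Let $C>0$, $\nu\in(0,1]$ and $\kappa=C\nu$. After eliminating the slack variables, the $\nu$-SVR charges a residual vector $r$ the loss
$$L(r)=C\min_{\epsilon\ge0}\Big(\nu\epsilon+\frac1n\sum_i(|r_i|-\epsilon)_+\Big)=\max_{\alpha\in\mathcal A}\langle\alpha,r\rangle,$$
where $\mathcal A=\{\alpha:\|\alpha\|_\infty\le C/n,\ \|\alpha\|_1\le\kappa\}$. The second form follows from linear programming duality. It shows that $L$ is a norm with
$$\frac\kappa n\|r\|_1\le L(r)\le\kappa\|r\|_\infty. \tag{2.1}$$
The estimator of [13] minimizes $\frac12\|\beta\|^2+L(y-X\beta-\beta_0)$ over $\beta$ in a polyhedron and $\beta_0\in\mathbb R$.

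### 2.2. The constrained optimization problem

We use kernels of the form
$$K(x,x')=\varphi(\|x-x'\|^2),\qquad \varphi(t)=\int_{[0,\infty)}e^{-st}\,d\rho(s),$$
where $\rho$ is a probability measure. These are exactly the continuous radial kernels with $K(x,x)=1$ that are positive definite in every dimension [18]. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^p$, and let $K_z=K(\cdot,z)$. We use one of two assumptions.

- **(K1)** For a known $\sigma>0$, we have $1-\varphi(t)\le\sqrt t/\sigma$ for all $t\ge0$.
- **(K2)** The function $\varphi$ is not constant, and $\mu_i=\int s^i\,d\rho(s)$ is finite for $i\le6$.

The Gaussian, Laplace and inverse multiquadric kernels of bandwidth $\sigma$ satisfy (K1). The first and the last also satisfy (K2). Under (K2) we have $|\varphi^{(i)}|\le\mu_i$. Moreover, the derivatives $\partial_w^iK_z$ with respect to $z$ belong to $\mathcal H$ for $i\le2$, and $\langle h,\partial_w^iK_z\rangle=\partial_w^ih(z)$ [21].

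The problem is
$$\min_{(f,\beta_0)\in\mathcal F}\ P(f,\beta_0)=\tfrac12\|f\|^2+L(y-f(X)-\beta_0), \tag{KSVR}$$
where the non-empty closed convex set $\mathcal F\subset\mathcal H\times\mathbb R$ expresses the shape constraint.

**Definition 2.1.** For $\delta\in(0,1]$, a *$\delta$-solution* is a pair $(f,\beta_0)\in\mathcal F$ with $P(f,\beta_0)\le P^{\rm opt}+\delta\kappa^2$.

By strong convexity, a $\delta$-solution satisfies $\|f-f^{\rm opt}\|_\infty\le\|f-f^{\rm opt}\|\le\kappa\sqrt{2\delta}$. Dividing $y$, $C$ and $\mathcal F$ by $\kappa$ divides the objective by $\kappa^2$. We therefore take $\kappa=1$ in Section 3 and in all proofs.

## 3. An algorithm for a continuum of constraints

### 3.1. Previous work: acting on the largest violation

The algorithm of [13] scans a finite list of optimality conditions and acts on the most violated one. Exchange methods [11] do the same for a continuum of constraints, assuming that a global maximizer of the violation is available. Our outer loop is of this kind. It is a conditional gradient method on the dual, with the standard analysis [6].

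The new part is the search for the violation. It draws on two classical ideas: enumerating a net of a low-rank part of the problem [2, 10], and the near-convexity of a sum of many small sets [3].

### 3.2. Finding a violated constraint

Squared distances to fixed points are affine functions of $(x,\|x\|^2)$, so we work with this pair. For convexity we must also search for a direction, which we store in a second column.

For $u\in\mathbb R^{p\times2}$ let $\hat u=(u,u^Tu)$. A vector is identified with a matrix whose second column is zero. Given a positive semi-definite operator $\Sigma$ on $\mathbb R^{p\times2}$, define for $\zeta=(\xi,S)\in\mathbb R^{p\times2}\times\mathbb R^{2\times2}$
$$N(\zeta)^2=\langle\xi,\Sigma\xi\rangle+\|S\|^2 .$$

**Definition 3.1.** Let $B\subset\mathbb R^{p\times2}$ be a possibly degenerate box containing $0$, let $\Phi:B\to\mathbb R$, and let $q\ge1$ be an integer. A *model* of $\Phi$ consists of an operator $\Sigma\succeq0$ of trace at most $1$ and of linear forms $\ell_\zeta$, for $\|\zeta\|\le2$, of norm at most $R$. It is *valid at* a point $u^*\in B$ with $\|u^*\|\le1$ if
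$$\Phi(u)-\Phi(u^*)\le\ell_\zeta(\hat u-\hat u^*)+N(\hat u-\zeta)^2+N(\hat u^*-\zeta)^2+1/q \tag{3.1}$$
whenever $\|\zeta\|\le2$, $u\in B$ and $\|u\|\le3$.

Because the error in (3.1) is quadratic, only $q$ directions will have to be enumerated. The other difficulty is that $\{\hat u:u\in B\}$ is not convex. We handle it by guessing how $u^Tu$ is shared among at most $q$ blocks of rows. Put $\eta=1/q$.

*Reference points.* Let $\lambda_i$ be the eigenvalues of $\Sigma$ larger than $\eta$, with orthonormal eigenvectors $\chi_i$. The set $Z$ consists of the points $\zeta=(\xi,S)$ with $\|\zeta\|\le2$ such that
$$\xi=\eta\sum_i\frac{n_i}{\sqrt{\lambda_i}}\chi_i,\qquad n_i\in\mathbb Z,\quad\sum_i|n_i|\le q,\qquad S\in(\eta\mathbb Z)^{2\times2}.$$

*Blocks.* The weight of a row is the sum of the two corresponding diagonal entries of $\Sigma$. A row of weight larger than $\eta$ is *heavy* and forms its own block. The other rows are grouped greedily into blocks of weight in $(\eta,2\eta]$, with at most one lighter block left over. There are at most $q$ blocks. Let $u_I$ denote $u$ with the rows outside the block $I$ set to zero. Then $\hat u=\sum_I\hat u_I$.

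*Cells.* A *labelling* assigns a symmetric integer $2\times2$ matrix $n_I$ to each block, and two signs to each heavy row. We require the absolute values of the entries of the $n_I$, on and above the diagonal, to have total at most $3q$. Let $h=\eta/(5(R+7)\sqrt p)$. The cell $\Omega_I$ consists of the matrices $v\in B$ that are supported on $I$, have entries in $h\mathbb Z$, and satisfy $\lfloor q\,v^Tv\rfloor=n_I$ entrywise. For a heavy row, the entries must also have the prescribed signs, zero counting as either sign.

> **Algorithm 1 (search on a box).**
>
> For each $\zeta\in Z$ and each labelling whose cells are all non-empty:
> 1. Set $U(z)=\ell_\zeta(z)+N(z-\zeta)^2$, and choose $u$ with $u_I\in\Omega_I$ for all $I$.
> 2. For each $I$, find $v_I\in\Omega_I$ minimizing $\langle\nabla U(\hat u),\hat v_I\rangle$.
> 3. If some replacement $u_I\leftarrow v_I$ decreases $U(\hat u)$ by at least $\eta^2$, make it and go to step 2. Otherwise record $u$.
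>
> Return the recorded point with the smallest value of $\Phi$.

**Proposition 3.2.** *Algorithm 1 uses $2^{O(q)}$ values of $\Phi$ and forms $\ell_\zeta$, and $2^{O(q)}\mathrm{poly}(p,R)$ other operations. It returns $u\in B$ with $\|u\|\le3$ such that $\Phi(u)\le\Phi(u^*)+45/q$ for every $u^*$ at which the model is valid.*

The proof is given in Appendix A. To apply the proposition to a kernel sum, we place the origin at the center closest to the minimizer and measure each squared distance relative to its own size. The bandwidth then disappears from the Taylor remainder. This gives the following result, proved in Appendix B.

**Proposition 3.3.** *Assume (K1). Let $f=\sum_{i=1}^mc_iK_{z_i}$, with $z_i\in\mathcal X$ and $\sum_i|c_i|\le1$, and let $\eta\in(0,1]$. A point $x\in\mathcal X$ with $f(x)\le\min_{\mathcal X}f+\eta$ can be found in $2^{O(1/\eta)}\mathrm{poly}(m,p,\log(2+D/\sigma))$ operations. All constants are absolute.*

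### 3.3. Update rule and convergence

An almost maximal violation is used twice. It gives a lower bound on the loss over $\mathcal F$, and it tells us how far the current function must move to become feasible.

**Definition 3.4.** An *$e$-cut* at $f\in\mathcal H$ consists of $g\in\mathcal H$, $c\in\mathbb R$ and $(f^\sharp,\beta_0^\sharp)\in\mathcal F$ such that

1. $c-\langle g,h\rangle\le L(y-h(X)-\beta)$ for all $(h,\beta)\in\mathcal F$;
2. $P(f^\sharp,\beta_0^\sharp)\le\frac12\|f\|^2+c-\langle g,f\rangle+e$.

> **Algorithm 2 (constrained kernel SVR).**
>
> Set $f_1=0$. For $k=1,\dots,T$:
> 1. Compute a $\delta/2$-cut at $f_k$, with first components $g_k$ and $c_k$.
> 2. Set $a_k=\frac12\|f_k\|^2+c_k-\langle g_k,f_k\rangle$ and $f_{k+1}=f_k+\frac2{k+1}(g_k-f_k)$.
>
> Return the feasible pair of the cut with the smallest $a_k$.

**Proposition 3.5.** *If $\|g_k\|\le G$ for all $k$ and $T\ge16G^2/\delta$, then Algorithm 2 returns a $\delta$-solution.*

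The proof is given in Appendix C. Each iterate is a convex combination of $0$ and the previous $g_k$. Its coefficients therefore stay bounded, as the search requires.

## 4. Regression settings

### 4.1. Non-negative and bounded regression

Let $-\infty\le\underline y<\overline y\le\infty$ and
$$\mathcal F=\{(f,\beta_0):\ \underline y\le f(x)+\beta_0\le\overline y\ \text{ for all }x\in\mathcal X\}. \tag{4.1}$$
The interval $[0,\infty)$ gives non-negative regression, and $[0,1]$ gives the regression of a proportion.

**Theorem 4.1.** *Under (K1), a $\delta$-solution for the constraint (4.1) can be computed in*
$$2^{O(1/\delta)}\,\mathrm{poly}\big(n,p,\log(2+D/\sigma)\big)$$
*operations. It is a kernel expansion on the $n$ inputs and $O(1/\delta)$ further points. All constants are absolute.*

The proof is given in Appendix D.

### 4.2. Linear constraints on the gradient and convex regression

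Let $A\in\mathbb R^{k_1\times p}$ have rows of unit norm. We impose one or both of
$$A\nabla f(x)\le b\ \text{ for all }x\in\mathcal X,\qquad\nabla^2f(x)\succeq0\ \text{ for all }x\in\mathcal X. \tag{4.2}$$
For a linear function, the first condition is the inequality constraint of [13]. We assume the following Slater condition.

- **(S)** We are given $s\in(0,1]$ and $f_0\in\mathcal H$ with $\|f_0\|\le\kappa/s$. On $\mathcal X$, this function satisfies each imposed constraint with margin $s\kappa$, that is, $A\nabla f_0\le b-s\kappa$ or $\nabla^2f_0\succeq s\kappa I$ respectively.

**Theorem 4.2.** *Under (K2) and (S), a $\delta$-solution for the constraints (4.2) can be computed in $2^{O(1/\delta)}\mathrm{poly}(n,p,k_1)$ operations. The constants depend only on $\varphi$, $D$ and $s$.*

The proof is given in Appendix E. Fixing $\varphi$ and $D$ means that the bandwidth is at least proportional to the diameter. This covers, after rescaling, the common choice $\exp(-\|x-x'\|^2/p)$ on $[0,1]^p$.

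Here are two cases in which $s$ does not depend on $p$.

- For monotonicity in one variable $x_j$, take $f_0=\kappa K_z$ with $z=x^++De_j$, where $x^+$ is the upper corner of $\mathcal X$. The margin is computed in (F.3).
- For convexity with $\varphi(t)=e^{-t/2}$ and $D<2$, take $f_0=-\kappa K_o$, where $o$ is the center of $\mathcal X$. Then $\nabla^2f_0\succeq\kappa(1-D^2/4)e^{-D^2/8}I$ on $\mathcal X$.

### 4.3. Isotonic regression

For a non-empty $J\subset\{1,\dots,p\}$, let
$$\mathcal F=\{(f,\beta_0):\ \partial_jf(x)\ge0\ \text{ for all }j\in J,\ x\in\mathcal X\}. \tag{4.3}$$
A function of bounded norm has a bounded gradient, so its Slater margin is $O(|J|^{-1/2})$. Theorem 4.2 is therefore not uniform in $J$, and a separate argument is needed.

**Theorem 4.3.** *Under (K2), a $\delta$-solution for the constraint (4.3) can be computed in $2^{O(1/\delta^2)}\mathrm{poly}(n,p)$ operations. The constants depend only on $\varphi$ and $D$.*

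The proof, in Appendix F, finds a violation for each variable, to an accuracy adapted to that variable. It then merges them into one cut of bounded norm.

### 4.4. Optimality of the running time

ETH asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$.

**Theorem 4.4.** *Assume ETH. Fix $c\in(0,1)$, a rational $\nu\in(0,1]$, $C=1/\nu$ and $K(x,x')=e^{-\|x-x'\|^2/2}$. Fix one of the following constraints on $\mathcal X$:*
$$f+\beta_0\ge0,\qquad 0\le f+\beta_0\le1,\qquad\partial_1f\ge0 .$$
*No algorithm running in time $2^{O(1/\delta^{1-c})}$ times a polynomial in the input length can always return the fitted values $f(x_i)+\beta_0$ of a $\delta$-solution, each to within $\delta$. This holds even for boxes of diameter at most $1$.*

The proof is given in Appendix G. It encodes a Max-Cut instance in a function that satisfies the constraint exactly when no large cut exists. Subexponentially many data points force the estimator to follow this function at the vertices of the box.

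## 5. Conclusion

In the settings of Section 4, hard shape constraints on a box are compatible with the kernel trick, in the sense that the dimension enters polynomially at every fixed accuracy. Under ETH, an exponential dependence on the accuracy is unavoidable for non-negativity and for monotonicity in one variable, and our algorithm has the best power of $\delta$ in the exponent.

Several questions remain. We do not know whether the exponent $1/\delta^2$ of Theorem 4.3 can be reduced. We have not treated equality constraints, or bounds on the values combined with constraints on the derivatives. Finally, our constants are large, and turning the search into a practical method would take further work.

## Appendix A. Proof of Proposition 3.2

**Cost.** There are $2^{O(q)}$ integer vectors of dimension $O(q)$ and $\ell_1$ norm $O(q)$. Since fewer than $q$ eigenvalues exceed $\eta$, there are $2^{O(q)}$ reference points and labellings.

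For any labelling, a point with all $u_I\in\Omega_I$ has $\|u\|^2\le(3q+2q)/q=5$. Hence $|U(\hat u)|=O(1+R)$, and each descent makes $O((1+R)q^2)$ replacements.

The objective in step 2 is a sum of functions of the individual rows, and $v^Tv$ is also a sum over rows. Its partial sums have entries in $h^2\mathbb Z\cap[-5,5]$. Dynamic programming over the rows, with this partial sum as its state, therefore performs step 2 in $\mathrm{poly}(p,q,R)$ operations. It also detects empty cells.

**A good reference point.** Let the model be valid at $u^*$, and put $a_i=\sqrt{\lambda_i}\langle\chi_i,u^*\rangle$. By the Cauchy–Schwarz inequality, $\sum_i|a_i|\le1$. Round the $a_i$ and the entries of $u^{*T}u^*$ toward zero, to multiples of $\eta$. This defines $\zeta\in Z$. The remaining eigenvalues of $\Sigma$ are at most $\eta$, so
$$N(\hat u^*-\zeta)^2\le q\eta^2+\eta+4\eta^2\le6\eta. \tag{A.1}$$

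**A good labelling.** Round the entries of $u^*$ toward zero, to multiples of $h$. The result $u^\circ$ lies in $B$ and satisfies $\|u^\circ\|\le1$ and $\|\hat u^\circ-\hat u^*\|\le3h\sqrt{2p}$. On the segment between $\hat u^\circ$ and $\hat u^*$ we have $\|\nabla U\|\le R+7$. Thus
$$U(\hat u^\circ)\le U(\hat u^*)+\eta. \tag{A.2}$$
Take $n_I=\lfloor q\,u_I^{\circ T}u^\circ_I\rfloor$ and the signs of $u^\circ$. The diagonal entries of the $n_I$ have total at most $q$, and the entries above the diagonal have absolute total at most $q/2+q$. So this is a labelling, and $u_I^\circ\in\Omega_I$ for all $I$.

**Its cells are small.** Let $\Delta_I=\max\{N(\hat v-\hat v')^2:v,v'\in\Omega_I\}$. For $v,v'\in\Omega_I$ we have the following bounds.

- In every block, $\|v^Tv-v'^Tv'\|^2\le4\eta^2$. These terms total at most $4\eta$.
- In a heavy row, corresponding entries have the same sign and their squares differ by at most $\eta$. Hence $\|v-v'\|^2\le2\eta$, and $\langle v-v',\Sigma(v-v')\rangle$ is at most $2\eta$ times the weight of the row. These terms total at most $2\eta$.
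- In any other block, the restriction of $\Sigma$ has trace at most $2\eta$, and $\|v\|^2,\|v'\|^2\le\|u_I^\circ\|^2+2\eta$. Hence $\langle v-v',\Sigma(v-v')\rangle\le8\eta(\|u_I^\circ\|^2+2\eta)$. These terms total at most $24\eta$.

Therefore $\sum_I\Delta_I\le30\eta$.

**The recorded point is good.** Let $u$ be the point recorded for this reference point and labelling. Put $\pi_I=\langle\nabla U(\hat u),\hat u_I-\hat v_I\rangle$. Replacing $u_I$ by $v_I$ changes $U$ by exactly $-\pi_I+N(\hat v_I-\hat u_I)^2$, so the stopping rule gives $\pi_I\le\Delta_I+\eta^2$. By the convexity of $U$ and the choice of $v_I$,
$$U(\hat u)-U(\hat u^\circ)\le\sum_I\langle\nabla U(\hat u),\hat u_I-\hat u_I^\circ\rangle\le\sum_I\pi_I\le31\eta .$$
Combining this with (3.1), (A.1) and (A.2) gives
$$\Phi(u)-\Phi(u^*)\le U(\hat u)-U(\hat u^*)+2N(\hat u^*-\zeta)^2+\eta\le45\eta .\qquad\square$$

## Appendix B. Proof of Proposition 3.3

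**Lemma B.1.** *For $\tau>0$ and $t\ge0$, we have $|\varphi'(\tau)|\le1/\tau$ and*
$$0\le\varphi(t)-\varphi(\tau)-\varphi'(\tau)(t-\tau)\le(t-\tau)^2/\tau^2 .$$

*Proof.* It suffices to treat $\varphi(t)=e^{-st}$ with $s>0$ and then integrate. The bound on $\varphi'$ is clear. Put $a=s\tau$ and $z=s(t-\tau)\ge-a$. The remainder equals
$$e^{-a}z^2\int_0^1(1-\theta)e^{-\theta z}\,d\theta.$$
The integral decreases with $z$, so it is at most its value $(e^a-1-a)/a^2$ at $z=-a$. The remainder is thus at most $z^2/a^2$. $\square$

Let $x^*$ minimize $f$ on $\mathcal X$, let $o$ be a center $z_i$ nearest to $x^*$, and let $r_0=\|x^*-o\|$. Since $\|f\|\le1$, (K1) gives
$$f(o)-f(x^*)\le\|K_o-K_{x^*}\|\le\sqrt{2r_0/\sigma}.$$
If $r_0\le\sigma\eta^2/2$, the point $o$ is good enough. Otherwise there is $r\in\{D,D/2,D/4,\dots\}$ with $r/2<r_0\le r$ and $r>\sigma\eta^2/2$.

We run Algorithm 1 on the model below for every center and every such radius $r>\sigma\eta^2/2$. We return the best of the resulting points and of the centers. It remains to analyze the correct pair $(o,r)$.

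Put $u=(x-o)/r$, $B=(\mathcal X-o)/r$ and $u^*=(x^*-o)/r$. Define
$$r_i=\max(r,\|z_i-o\|),\qquad w_i=\frac{r(z_i-o)}{r_i^2},\qquad\Sigma=\sum_i|c_i|w_iw_i^T .$$
Then $\|w_i\|\le1$ and $\operatorname{tr}\Sigma\le1$. The affine function
$$t_i(\xi,S)=r^2S_{11}-2r\langle\xi,z_i-o\rangle+\|z_i-o\|^2$$
satisfies $t_i(\hat u)=\|x-z_i\|^2$. The linear part of $t_i/r_i^2$ is $(r/r_i)^2S_{11}-2\langle\xi,w_i\rangle$, so
$$\sum_i|c_i|\,\frac{(t_i(\zeta)-t_i(\zeta'))^2}{r_i^4}\le8N(\zeta-\zeta')^2. \tag{B.1}$$

By the choice of $o$, we have $\|x^*-z_i\|\ge r/2$ and $\|z_i-o\|\le2\|x^*-z_i\|$. Hence $t_i(\hat u^*)\ge r_i^2/4$.

Given $\zeta$, put $\tau_i=\max(t_i(\zeta),r_i^2/4)$. This number lies between $t_i(\zeta)$ and $t_i(\hat u^*)$. Writing $\varepsilon_i=|t_i(\hat u)-t_i(\zeta)|$ and $\varepsilon_i^*=|t_i(\hat u^*)-t_i(\zeta)|$, we get
$$|t_i(\hat u)-\tau_i|\le\varepsilon_i+\varepsilon_i^*,\qquad|t_i(\hat u^*)-\tau_i|\le\varepsilon_i^* .$$

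Let $\ell_\zeta$ be the linear part of $\sum_ic_i\varphi'(\tau_i)t_i$. Its norm is at most $4\sqrt5$. Lemma B.1 and (B.1) give
$$\begin{aligned}f(x)-f(x^*)-\ell_\zeta(\hat u-\hat u^*)&\le16\sum_i|c_i|\frac{2\varepsilon_i^2+3\varepsilon_i^{*2}}{r_i^4}\\&\le384\big(N(\hat u-\zeta)^2+N(\hat u^*-\zeta)^2\big).\end{aligned}$$
Thus $f/384$ has a model with $R=1$ that is valid at $u^*$. We apply Proposition 3.2 with $q=\lceil45\cdot384/\eta\rceil$. $\square$

## Appendix C. Proof of Proposition 3.5

Let $W_k=k(k+1)/2$, so that $W_kf_{k+1}=\sum_{i\le k}ig_i$. Define
$$S_k=\min_{h\in\mathcal H}\sum_{i\le k}i\Big(\tfrac12\|h\|^2+c_i-\langle g_i,h\rangle\Big)=\sum_{i\le k}ic_i-\frac{W_k}2\|f_{k+1}\|^2 .$$
Property 1 of a cut gives $S_T\le W_TP^{\rm opt}$. Expanding $f_{k+1}$ gives
$$S_k-S_{k-1}=ka_k-\frac k{k+1}\|g_k-f_k\|^2\ge ka_k-4G^2 .$$
Summing over $k$, we find $\min_ka_k\le P^{\rm opt}+8G^2/(T+1)\le P^{\rm opt}+\delta/2$. Property 2 concludes the proof. $\square$

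## Appendix D. Proof of Theorem 4.1

Let $f$ be an expansion on points of $\mathcal X$ whose coefficients have $\ell_1$ norm at most $2$. Apply Proposition 3.3 to $\pm f/2$ to find $z^-,z^+\in\mathcal X$ with
$$f(z^-)\le\min_{\mathcal X}f+\delta/2,\qquad f(z^+)\ge\max_{\mathcal X}f-\delta/2.$$
In what follows, terms attached to an infinite bound are omitted. Put
$$V(\beta)=\max\big(0,\ \underline y-f(z^-)-\beta,\ f(z^+)+\beta-\overline y\big),$$
and let $\beta_0$ minimize $L(y-f(X)-\beta)+V(\beta)$. By linear programming duality, the minimum equals the maximum of
$$\langle\alpha,y-f(X)\rangle+\gamma^-(\underline y-f(z^-))+\gamma^+(f(z^+)-\overline y)$$
over $\alpha\in\mathcal A$ and $\gamma^\pm\ge0$ with $\gamma^-+\gamma^+\le1$ and $\sum_i\alpha_i+\gamma^--\gamma^+=0$. From a maximizer, form
$$g=\sum_i\alpha_iK_{x_i}+\gamma^-K_{z^-}-\gamma^+K_{z^+},\qquad c=\langle\alpha,y\rangle+\gamma^-\underline y-\gamma^+\overline y .$$
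For $(h,\beta)\in\mathcal F$, the equality constraint gives
$$c-\langle g,h\rangle=\langle\alpha,y-h(X)-\beta\rangle+\gamma^-(\underline y-h(z^-)-\beta)+\gamma^+(h(z^+)+\beta-\overline y).$$
The last two terms are non-positive, which proves property 1.

On $\mathcal X$, the function $f+\beta_0$ takes its values in $[\underline y-v,\overline y+v]$, where $v=V(\beta_0)+\delta/2$. There is an affine map of slope in $(0,1]$ that sends this interval onto $[\underline y,\overline y]$ and moves each of its points by at most $v$. Composing $f+\beta_0$ with this map gives a feasible pair. The norm does not increase, and by (2.1) the loss increases by at most $v$. This proves property 2 with $e=\delta/2$.

The coefficients of $g$ have $\ell_1$ norm at most $2$, so the same holds for every iterate. Proposition 3.5 applies with $G=2$, and each of the $O(1/\delta)$ iterations adds at most two centers. $\square$

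## Appendix E. Proof of Theorem 4.2

Constants in this appendix may depend on $\varphi$, $D$ and $s$. We begin with two facts that are also used in Appendix F.

First, for any $f$, linear programming gives $\beta_0$ and $\alpha\in\mathcal A$ with $\sum_i\alpha_i=0$ such that
$$\begin{aligned}\langle\alpha,y-f(X)\rangle&=L(y-f(X)-\beta_0),\\ \langle\alpha,y-h(X)\rangle&\le L(y-h(X)-\beta)\quad\text{for all }h,\beta.\end{aligned} \tag{E.1}$$

Second, for any $f_0\in\mathcal H$ and $\lambda\in[0,1]$,
$$P\big((1-\lambda)f+\lambda f_0,\beta_0\big)\le P(f,\beta_0)+\tfrac\lambda2(1+\|f_0\|)^2. \tag{E.2}$$
Indeed, (2.1) gives
$$P(f_0,\beta_0)-P(f,\beta_0)\le\tfrac12\|f_0\|^2+\|f_0\|+\|f\|-\tfrac12\|f\|^2\le\tfrac12(1+\|f_0\|)^2,$$
and $P$ is convex.

Put $M=(1+1/s)^2/(2s)$. An *atom* is a function $\partial_w^iK_z$ with $i\le2$, $z\in\mathcal X$ and $\|w\|\le6$. Atoms have norm $O(1)$.

**Lemma E.1.** *Let $f$ be a combination of $m$ atoms whose coefficients have $\ell_1$ norm at most $1+M$, and let $\eta\in(0,1]$. Each of the following can be found in $2^{O(1/\eta)}\mathrm{poly}(m,p)$ operations:*

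- *for a given unit vector $a$, a point $z\in\mathcal X$ with $\partial_af(z)\ge\max_{\mathcal X}\partial_af-\eta$;*
- *a point $z\in\mathcal X$ and a vector $w$ with $\|w\|\le6$ such that $\partial_w^2f(z)\le\min_{x\in\mathcal X,\,\|w'\|\le1}\partial_{w'}^2f(x)+\eta$.*

*Proof.* Consider the second task. Fix $o\in\mathcal X$. Let $u$ have columns $(x-o)/(2D)$ and $w/2$, with $x\in\mathcal X$ and $w\in[-1,1]^p$, and let $\Phi(u)=\partial_w^2f(x)$. Then $\|w\|\le1$ implies $\|u\|\le1$, and $\|u\|\le3$ implies $\|w\|\le6$.

By the chain rule, an atom $\partial_{w_e}^iK_{z_e}$ with coefficient $\gamma_e$ contributes $\gamma_e\Theta_e(\pi_e)$ to $\Phi$, where
$$\pi_e=\big(\|x-z_e\|^2,\ \langle w,x-z_e\rangle,\ \langle w_e,x-z_e\rangle,\ \langle w,w_e\rangle,\ \|w\|^2\big).$$
Here $\Theta_e$ is a polynomial, of bounded degree and with bounded coefficients, in the last four entries and in $\varphi,\dots,\varphi^{(4)}$ evaluated at the first entry. For $\|u\|\le3$, the vector $\pi_e$ lies in
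$$\mathcal D=[0,D^2]\times[-6D,6D]^2\times[-36,36]^2.$$
By (K2), the first and second derivatives of $\Theta_e$ are $O(1)$ on $\mathcal D$.

The vector $\pi_e$ is an affine function of $\hat u$. Its linear part has the form $(\xi,S)\mapsto E_e\xi+E_e'S$, with $\|E_e\|,\|E_e'\|=O(1)$. Let $\Sigma$ be $\sum_e|\gamma_e|E_e^TE_e$, divided by a constant that bounds its trace.

Given $\zeta$, expand each $\Theta_e$ to first order at the projection of $\pi_e(\zeta)$ onto $\mathcal D$. This projection is no farther from $\pi_e(\hat u)$ than $\pi_e(\zeta)$ is. Hence $\Phi(u)$ equals an affine function of $\hat u$, with linear part of norm $O(1)$, up to an error
$$O\Big(\sum_e|\gamma_e|\,\|\pi_e(\hat u)-\pi_e(\zeta)\|^2\Big)=O\big(N(\hat u-\zeta)^2\big).$$
Using this at $u$ and at $u^*$, we see that a fixed multiple of $\Phi$ has a model valid at every $u^*\in B$ with $\|u^*\|\le1$. Proposition 3.2 applies with $q=O(1/\eta)$.

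The first task is treated in the same way, with $\Phi=-\partial_af$, the fixed direction $w=a$, and a zero second column. $\square$

Each constraint in (4.2) is a family of inequalities $\langle\psi,h\rangle\le\theta$. For the $j$-th row $a_j$ of $A$, we take $(\psi,\theta)=(\partial_{a_j}K_z,b_j)$. For convexity we take $(\psi,\theta)=(-\partial_w^2K_z,0)$. We also include the pair $(0,0)$.

Let $\eta=\delta/(2M)$. Lemma E.1 gives such a pair with $v=\langle\psi,f\rangle-\theta\ge0$, for which the imposed constraints hold on $\mathcal X$ in the relaxed form
$$A\nabla f\le b+v+\eta,\qquad\nabla^2f\succeq-(v+\eta)I .$$
With $\alpha$ and $\beta_0$ from (E.1), set
$$g=\sum_i\alpha_iK_{x_i}-M\psi,\qquad c=\langle\alpha,y\rangle-M\theta .$$
Property 1 follows from (E.1), since $\langle\psi,h\rangle\le\theta$ for every feasible $h$.

Put $\lambda=(v+\eta)/(v+\eta+s)$ and $f^\sharp=(1-\lambda)f+\lambda f_0$. This function is feasible by (S). By (E.2),
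$$P(f^\sharp,\beta_0)\le P(f,\beta_0)+M(v+\eta)=\tfrac12\|f\|^2+c-\langle g,f\rangle+\delta/2,$$
which is property 2.

The coefficients of $g$ have $\ell_1$ norm at most $1+M$. So Lemma E.1 applies to every iterate, and Proposition 3.5 applies with $G=O(1)$. $\square$

## Appendix F. Proof of Theorem 4.3

Constants in this appendix may depend on $\varphi$ and $D$. Put
$$c_0=2D|\varphi'(4D^2)|>0,\qquad M=2/c_0,\qquad G=1+M\sqrt{2\mu_1+4\mu_2D^2}.$$
We maintain $\|f\|\le G$ and a representation
$$f=\sum_ic_iK_{x_i}+\sum_e\gamma_e\,\partial_{l(e)}K_{z_e},\qquad\sum_i|c_i|\le1,\quad\gamma_e\ge0,\quad\|\Gamma\|\le M, \tag{F.1}$$
where $z_e\in\mathcal X$ and $\Gamma_l=\sum_{l(e)=l}\gamma_e$. These conditions are preserved by convex combinations.

**Lemma F.1.** *Let $f$ be as above, with $m$ terms, and let $1/\eta$ be a positive integer. For each $j$ one can find, in $2^{O(1/\eta^2)}\mathrm{poly}(m,p)$ operations, a point $z^j\in\mathcal X$ with*
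$$\partial_jf(z^j)\le\min_{\mathcal X}\partial_jf+c_1\eta(D_j+\Gamma_j),$$
*where $c_1$ is a constant.*

*Proof.* We have $|\partial_j^2f|\le G\sqrt{12\mu_2}$. Restricting the $j$-th coordinate to $1+1/\eta$ equally spaced values therefore costs $O(\eta D_j)$. Fix one of these slices and a point $o$ in it, and put $u=(x-o)/D$. Then $\|u\|\le1$.

Write $t_i$ and $t_e$ for the squared distances from $x$ to $x_i$ and $z_e$. Then
$$\partial_jf(x)=2\sum_ic_i\varphi'(t_i)(x-x_i)_j-2\sum_{l(e)=j}\gamma_e\varphi'(t_e)-4\sum_e\gamma_e\varphi''(t_e)(x-z_e)_j\,\pi_e,$$
where $\pi_e=(x-z_e)_{l(e)}$. On the slice, $\Phi=\partial_jf/(D_j+\Gamma_j)$ is therefore the sum of two parts:

- a combination of the $\varphi'(t_i)$ and $\varphi'(t_e)$, with constant coefficients of $\ell_1$ norm at most $2$;
- the sum $\sum_eb_e\pi_e\varphi''(t_e)$, with constants $|b_e|\le4\gamma_e$.

All the $t_i$, $t_e$ and $\pi_e$ are affine in $\hat u$. Given $\zeta=(\xi,S)$, expand each term to first order at the values these functions take at $\zeta$, after clipping each $t$ to $[0,D^2]$ and each $\pi_e$ to $[-D_{l(e)},D_{l(e)}]$. The resulting linear form has norm $O(\sqrt p)$.

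Let $\Delta t$ and $\Delta\pi$ denote differences between the values at $\hat u$ and at $\zeta$. The remainder of $\varphi'(t)$ is at most $\mu_3\Delta t^2/2$. Since $\pi\varphi''(t)$ is linear in $\pi$, the remainder of $\pi_e\varphi''(t_e)$ is at most
$$\mu_3|\Delta\pi_e||\Delta t_e|+\tfrac12\mu_4D_{l(e)}\Delta t_e^2 .$$
Now $|\Delta\pi_e|=D|(u-\xi)_{l(e)}|$ and $\|u-\xi\|\le3$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_e\gamma_e|\Delta\pi_e||\Delta t_e|\le3D\Big(\sum_e\Gamma_{l(e)}\gamma_e\Delta t_e^2\Big)^{1/2}\le3D\Big(\eta+\frac1\eta\sum_e\Gamma_{l(e)}\gamma_e\Delta t_e^2\Big).$$

We have $\sum_e\Gamma_{l(e)}\gamma_e\le M^2$ and $\sum_eD_{l(e)}\gamma_e\le MD$. So the total remainder is $O(\eta+\eta^{-1}\sum_z\omega_z\Delta t_z^2)$. Here $z$ runs over all centers, and the weights $\omega_z\ge0$ have sum at most $1$ and depend on neither $u$ nor $\zeta$.

Take $\Sigma=D^{-2}\sum_z\omega_z(z-o)(z-o)^T$. As in (B.1), the remainder is then at most
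$$c_2\big(\eta+\eta^{-1}N(\hat u-\zeta)^2\big)$$
for a constant $c_2$. Thus, for $q=\eta^{-2}$, the function $\eta\Phi/(2c_2)$ has a model valid at every point of the slice. Proposition 3.2 minimizes $\Phi$ on the slice to within $90c_2\eta$, and we return the best point over all slices. $\square$

For $j\in J$, put
$$v_j=(-\partial_jf(z^j))_+,\qquad w_j=v_j+c_1\eta(D_j+\Gamma_j),$$
and put $v_j=w_j=0$ for $j\notin J$. Then
$$\partial_jf\ge-w_j\ \text{ on }\mathcal X\ \text{ for } j\in J,\qquad 0<\|w\|\le\|v\|+c_1\eta(D+M). \tag{F.2}$$
With $\alpha$ and $\beta_0$ from (E.1), set
$$g=\sum_i\alpha_iK_{x_i}+M\sum_{j\in J}\frac{v_j}{\|v\|}\partial_jK_{z^j},\qquad c=\langle\alpha,y\rangle,$$
omitting the second sum if $v=0$. Property 1 follows from (E.1) and (4.3).

The function $g$ has the form (F.1). We have $\|\partial_jK_z\|^2=2\mu_1$, and $|\langle\partial_jK_z,\partial_lK_{z'}\rangle|\le4\mu_2D_jD_l$ for $j\ne l$ and $z,z'\in\mathcal X$. Hence $\|g\|\le G$.

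It remains to construct a feasible pair. Let $x^+$ be the upper corner of $\mathcal X$, let $z=x^++Dw/\|w\|$, and let $f_0=K_z$. For $x\in\mathcal X$ we have $\|x-z\|\le2D$. Since $|\varphi'|$ is non-increasing,
$$\partial_jf_0(x)=2|\varphi'(\|x-z\|^2)|\,(z-x)_j\ge c_0w_j/\|w\|. \tag{F.3}$$
Put $\lambda=\|w\|/(\|w\|+c_0)$. By (F.2) and (F.3), the function $f^\sharp=(1-\lambda)f+\lambda f_0$ is feasible. By (E.2),
$$P(f^\sharp,\beta_0)\le P(f,\beta_0)+M\|w\|\le\tfrac12\|f\|^2+c-\langle g,f\rangle+Mc_1\eta(D+M).$$
Taking $\eta$ of order $\delta$ gives a $\delta/2$-cut, and Proposition 3.5 applies. $\square$

## Appendix G. Proof of Theorem 4.4

For a simple graph on $\{1,\dots,d\}$ with edge set $E$, let $Q(s)=-\sum_{\{j,l\}\in E}s_js_l$. Its maximum $Q^*$ on $[-1,1]^d$ is attained at a vertex and equals twice the maximum cut minus $|E|$. We use the following standard consequence of the sparsification lemma [12], the quasi-linear PCP theorem [9] and the linear-size gap-preserving reductions to Max-Cut [17].

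**Fact G.1.** *Under ETH there is $\gamma>0$ such that the following problem has no algorithm running in time $2^{O(d^{1-c'})}$, for any $c'>0$. Given a graph with $d$ vertices and at most $d$ edges, and an integer $\theta\in[0,d]$, distinguish $Q^*\le\theta$ from $Q^*\ge\theta+\gamma d$.*

We assume that the algorithm in the theorem exists, and we contradict this fact. The reduction has subexponential size, in the spirit of [1], and it uses Clarkson's doubling technique [7].

**Parameters.** Fix an even $r\ge6$ with $(1+16/r)(1-c)<1$. By adding isolated vertices, and decreasing $\gamma$ by a factor depending only on $r$, we may assume that $d=m^{r^2}$ for a large integer $m$ and that $\gamma\le1$ is rational. Put
$$\omega=m^{-2r},\qquad V=(2m)^r,\qquad\lambda=\frac{\gamma\omega^3}{300V^2d},\qquad\delta=\lambda^2d .$$
Then $1/\delta=\Theta(d^{1+16/r})$.

**The target function.** Write points of $\mathbb R^{1+d}$ as $x=(a,x')$. Let
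$$\mathcal X=[0,\omega]\times[-\omega/\sqrt d,\omega/\sqrt d]^d,\qquad h(x)=a\Big(\frac{\theta\omega^2}d-Q(x')\Big)e^{-\|x\|^2/2}.$$
This box has diameter $\sqrt5\,\omega\le1$. Distinct multilinear monomials multiplied by $e^{-\|x\|^2/2}$ are orthonormal in $\mathcal H$ [20], so $\|h\|^2\le2d$. Also $|h|\le2\omega^3$ on $\mathcal X$.

If $Q^*\le\theta$, the pair $(\lambda h,0)$ satisfies all three constraints of the theorem.

If $Q^*\ge\theta+\gamma d$, let $s^*\in\{\pm1\}^d$ be a maximizer, and put $z^a=(a,\omega s^*/\sqrt d)$. Then
$$h(z^0)=0,\qquad h(z^\omega)\le-\gamma\omega^3/3. \tag{G.1}$$

**The data.** Split the $d$ coordinates of $x'$ into $m$ equal groups. The inputs are all points $(a,\omega s/\sqrt d)$, where $a\in\{0,\omega\}$ and $s\in\{-1,0,1\}^d$ is supported on fewer than $r$ groups. Their number is
$$n_0\le2m^r3^{rd/m}=2^{O(d^{1-1/r^2})}.$$
Each input $x$ receives a rational response within $\delta$ of $\lambda h(x)$.

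For $S\subset\{1,\dots,m\}$, let $z^a_S$ be $z^a$ with the groups outside $S$ set to zero. Call the points $z_S^a$ with $a\in\{0,\omega\}$ and $|S|<r$ *special*. They are inputs, and there are at most $2V$ of them.

**Lemma G.2.** *Let $F\in\mathcal H$ and $\beta\in\mathbb R$. If $|F+\beta|\le\varepsilon$ at all special points, then for $a\in\{0,\omega\}$,*
$$|F(z^a)+\beta|\le V\varepsilon+2V(2\omega)^r\|F\|.$$

*Proof.* Let $\Pi$ be the Taylor polynomial of $F+\beta$ at $0$ of degree $r-1$. For the Gaussian kernel and a unit vector $w$, we have $\|\partial_w^rK_z\|^2=(2r-1)!!\le(r!)^2$. Hence, on $\mathcal X$,
$$|F(x)+\beta-\Pi(x)|\le\|x\|^r\|F\|\le(2\omega)^r\|F\|.$$
The map $S\mapsto\Pi(z_S^a)$ is a polynomial of degree less than $r$ in the indicator vector of $S$. Möbius inversion gives
$$\Pi(z^a)=\sum_{|S'|<r}\ \sum_{S\subset S'}(-1)^{|S'\setminus S|}\,\Pi(z^a_S).$$
This sum has at most $V$ terms, and the bound follows. $\square$

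**The decision procedure.** Give each input multiplicity one, and repeat the following round $T=\lceil12V\ln n_0\rceil$ times.

1. Run the assumed algorithm with accuracy $\delta$ on the data, repeated according to their multiplicities. Use the value returned for the first copy of each input as its fitted value $\hat y_i$.
2. If the mean of $|y_i-\hat y_i|$, counted with multiplicities, exceeds $4\delta$, answer "$Q^*\ge\theta+\gamma d$" and stop.
3. Otherwise, double the multiplicity of every input with $|y_i-\hat y_i|>16V\delta$.

If all rounds are completed, answer "$Q^*\le\theta$".

By Markov's inequality, step 3 multiplies the sample size by at most $1+1/(4V)$. The sample size thus never exceeds
$$n_0e^{T/(4V)}\le2n_0^4. \tag{G.2}$$
The total time is $\mathrm{poly}(n_0,d)\,2^{O(1/\delta^{1-c})}$. By the choice of $r$, this is $2^{O(d^{1-c'})}$ for some $c'>0$.

**Correctness when $Q^*\le\theta$.** For any multiplicities, (2.1) gives
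$$P^{\rm opt}\le P(\lambda h,0)\le\lambda^2d+\delta=2\delta.$$
By (2.1) again, a $\delta$-solution has mean absolute residual at most $3\delta$. So the procedure never stops at step 2.

**Correctness when $Q^*\ge\theta+\gamma d$.** Suppose that all rounds are completed. We show that each round doubles a special point.

Let $(f,\beta_0)$ be the $\delta$-solution of a round. The pair $(0,0)$ is feasible, so
$$\tfrac12\|f\|^2\le P(0,0)+\delta\le2\lambda\omega^3+2\delta\le4\lambda\omega^3 .$$
Hence $F=f-\lambda h$ satisfies $\|F\|\le5\sqrt{\lambda\omega^3}$.

If no special point is doubled, then $|F+\beta_0|\le18V\delta$ at all special points. Lemma G.2 gives
$$|F(z^a)+\beta_0|\le18V^2\delta+10V(2\omega)^r\sqrt{\lambda\omega^3}=\lambda\gamma\omega^3\Big(0.06+O\big(m^{8r-3r^2/2}\big)\Big).$$
Since $r\ge6$, this is at most $\lambda\gamma\omega^3/10$ for large $m$. By (G.1),
$$f(z^\omega)+\beta_0\le-\tfrac7{30}\lambda\gamma\omega^3<-\tfrac1{10}\lambda\gamma\omega^3\le f(z^0)+\beta_0 .$$
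This violates each of the three constraints, which contradicts the feasibility of $(f,\beta_0)$.

Each round therefore doubles a special point, and one of these points reaches multiplicity at least $2^{T/(2V)}$. By (G.2), we get $2^{T/(2V)}\le n_0e^{T/(4V)}$, that is,
$$T\Big(\frac{\ln2}2-\frac14\Big)\le V\ln n_0.$$
This contradicts $T\ge12V\ln n_0$. So the procedure stops at step 2, with the correct answer.

The procedure solves the problem of Fact G.1 in time $2^{O(d^{1-c'})}$, which is impossible under ETH. $\square$
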